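# Tight Latency Bounds for Blockchain Sharding with Bounded Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far stable transaction scheduling in a sharded blockchain can be improved when messages are short. Transactions arrive with injection rate $\rho\le 1$ and burstiness $b\ge1$, access shards at distance up to $d$, and commit only if a condition holds at every shard they access. The scheduler of Adhikari, Busch and Kowalski (SPAA 2024) has latency linear in $d$, but its rate falls as $1/d$. Later schedulers avoid this loss by sending account states to a leader.

Suppose that an account has $W$ bits, conditions are arbitrary predicates, and a shard sends $M\ge\log(2d)$ bits per round. We prove that every scheduler, even a randomized one with unlimited local computation, has worst-case latency
$$\Omega\left(b+d+\min\left\{\frac WM,\ \frac{\rho d^2}{\log(2Md)}+d\sqrt{\frac{b}{\log(2Md)}}\right\}\right).$$
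Two shards suffice for the construction. At a constant rate, a scheduler therefore pays either the time to transmit an account or a delay that is nearly quadratic in the distance.

We also give a deterministic scheduler, with unrestricted local computation, that matches the bound up to a constant factor. It applies to any fixed number $s$ of shards when $\rho\le 1/(4s)$ and $M$ is at least a large constant times the length of a transaction plus $\log(2d)$.

## 1 Introduction

A sharded blockchain distributes its accounts over $s$ shards, each of which keeps its own chain. A transaction has a condition and an action at each of up to $k$ shards, and it commits if all its conditions hold. Since an action may invalidate the conditions of later transactions, a shard's vote depends on earlier votes cast at distant shards.

Adhikari, Busch and Kowalski [1] analyzed such systems against an adversary with injection rate $\rho$ and burstiness $b$. Let $d$ be the largest distance from a transaction's home shard to a shard it accesses. Their fully distributed scheduler (FDS) is stable at rate $\Omega(1/(d\log^2 s\cdot\min\{k,\sqrt s\}))$, with latency $O(bd\log^2s\cdot\min\{k,\sqrt s\})$. Their impossibility result does not involve $d$, and they name the reduction of message sizes as a direction for further work.

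The same authors later removed the factor $1/d$ from the rate [2], keeping the latency linear in the largest communication delay. FDS exchanges transactions and votes. The newer schedulers collect the *states* of the accessed accounts at a leader, which evaluates the conditions itself. This is cheap for an account that holds a balance, and expensive for a smart contract with large storage.

We ask whether a high rate and a low latency can be had together without paying for the state. An answer has to cover many possible schedulers. Shards may reorder transactions, execute them speculatively, or send arbitrary summaries of their accounts. We therefore restrict only the number of bits sent.

**Contributions.** Let $M$ be the number of bits that a shard sends per round, and let $W$ be the size of an account. Throughout, $\log$ has base 2, and
$$\Lambda=\log(2Md),\qquad \Psi=\frac{\rho d^2}{\Lambda}+d\sqrt{\frac b\Lambda}.$$
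Our bounds are worst-case over the conditions and actions that transactions may have.

- *Latency Lower Bound:* For $s,k\ge2$ and $M\ge\log(2d)$, every scheduler has latency $\Omega(b+d+\min\{W/M,\Psi\})$ (Theorem 1). The hard conditions come from a probabilistic argument. They can be made explicit and efficiently computable when $W$ is at least a constant times $Md^7$.

- *Injection Rate Limit:* Fix $s$ and $b$. If $M$ is polynomial in $d$ and $W$ is a sufficiently large multiple of $Md$, then latency $O(d)$ forces $\rho=O(\log (2d)/d)$ (Corollary 1). So at its own latency, the rate of FDS can be improved by at most a logarithmic factor.

- *Public Initial States:* Replicating the accounts in advance does not avoid the quadratic bound if local transactions can bring data into a shard a constant factor faster than the shard can send it (Corollary 3).

- *Matching Scheduler:* For fixed $s$, $\rho\le1/(4s)$, and messages that are long enough compared with a transaction and with $\log(2d)$, a deterministic scheduler has latency $O(b+d+\min\{W/M,\Psi\})$ (Theorem 2). It uses unrestricted local computation.

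**Paper Organization.** Section 2 reviews related work, and Section 3 gives the model. Section 4 proves the lower bound. Section 5 presents and analyzes the scheduler. Section 6 concludes.

## 2 Related Work

Adversarial queuing theory [5] was applied to transactional memory in [6] and to sharding in [1, 2]. The impossibility results in [1, 6] use pairwise conflicting transactions and do not depend on distance. Adhikari, Busch and Popovic [3] distinguish stateless leaders, which collect votes, from stateful leaders, which collect accounts. Their competitive ratios have a factor $d$ only in the stateless case, and their hardness result is computational. We know of no earlier latency lower bound in this line of work that is superlinear in $d$.

Other limits on distributed transactions concern particular architectures or properties. The hot key theorem of Gorenflo *et al.* [9] bounds the throughput on one key by the inverse of the update latency in Hyperledger Fabric. Didona *et al.* [7] rule out fast read-only transactions in the presence of multi-object writes. Speculation is an established way to hide commit delays [10]. Evaluating a transaction under all outcomes of its predecessors, as our scheduler does, appears in speculative locking [17].

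The closest algorithmic idea is due to Karp, Upfal and Wigderson [11], who find a maximal independent set of an $n$-element independence system in $O(\sqrt n)$ randomized rounds of oracle queries. We borrow their principle that either a long random sequence is feasible or many elements can be discarded. Our derandomization uses the covering by shifts of Lautemann [12], which is related to Ajtai's circuits for approximate majority [4].

Oracle lower bounds such as those in [11] do not apply here, because a message may be any function of a whole account. The standard tool for trading rounds against communication is pointer chasing [16]. In our problem, however, the scheduler chooses the order, so there is no prescribed chain to follow. We use a form of the density-restoring method of Göös, Pitassi and Watson [8], which Mao, Yang and Zhang [13] applied to pointer chasing. We then shorten the inputs by sampling, in the spirit of Newman's reduction of public randomness [15].

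## 3 Technical Preliminaries

**Shards and Messages.** We use the synchronous non-uniform model of [1]. Internal consensus lets us treat each of the shards $S_1,\dots,S_s$ as a reliable process. Distances are positive integers that satisfy the triangle inequality. In each round $t=0,1,\dots$, a shard performs any local computation, appends at most one subtransaction to its chain, and broadcasts an $M$-bit string. The string reaches a shard at distance $x$ in round $t+x$.

Point-to-point messages of $M$ bits implement this model. Conversely, point-to-point messages of at most $m$ bits can be simulated with $M=(s-1)(m+1)$. We do not limit how many conditions a shard evaluates in a round. This strengthens the lower bound, and the scheduler of Section 5 relies on it.

**Accounts and Transactions.** Each shard holds one account, whose value is a $W$-bit string. Only that shard knows the initial value. A transaction is generated at a home shard and has a description of $\sigma$ bits. A public *contract* determines from the description a nonempty set of destination shards and, for each of them, a *condition* and an *action*. A condition is a predicate on the account value, and an action maps values to values. All destinations lie within distance $d$ of the home shard. A scheduler may depend on the contract and on all parameters.

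**Adversarial Model.** We have $0<\rho\le1$ and $b\ge1$. In any $t$ consecutive rounds, at most $\rho t+b$ generated transactions access any given shard.

**Performance Metrics.** In a serial run, a transaction commits and applies its actions if all its conditions hold. Otherwise it aborts and has no effect. An execution is *correct* if no shard appends or aborts a transaction that has not been generated, and some serial run has the same outcomes and the same order on every local chain. The scheduler may choose this order, but it cannot abort a transaction without cause.

The *delay* of a transaction is the time until all its destinations have appended it or recorded its abort. A scheduler has *latency at most $L$* if, for all initial values and every finite workload fixed in advance, with probability at least $2/3$ the execution is correct and all delays are at most $L$. The lower bound needs only this weak guarantee. Our scheduler meets its bound in every execution, finite or infinite.

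## 4 Lower Bound on Transaction Latency

The hard workload has $n$ transactions that all access $S_1$ and $S_2$. Whenever one commits, each of the two shards privately adds one transaction to a blacklist. Its choice depends on the whole sequence committed so far. Blacklists grow slowly, so at least a third of the transactions must commit. On the other hand, $\ell$ further transactions chosen without consulting a shard avoid its blacklist with probability at most about $e^{-\ell^2/(2n)}$. We show that messages of arbitrary content gain little over such blind choices.

### 4.1 A Communication Game

Let $[n]=\{1,\dots,n\}$, and let $\mathcal H$ be the set of nonempty sequences of distinct elements of $[n]$. In this section, prefixes are nonempty and include the sequence itself. A sequence $(x_1,\dots,x_m)\in\mathcal H$ is *legal* for a function $f:\mathcal H\to[n]$ if
$$x_j\ne f(x_1,\dots,x_i)\qquad\text{for all }1\le i<j\le m.$$
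Every prefix of a legal sequence is legal.

Players 1 and 2 hold functions $f_1$ and $f_2$. A *format* specifies $r$ alternating messages, with fixed lengths that sum to $C\ge1$, and a map from transcripts to output sequences. Put
$$\ell=\left\lceil\sqrt{2n\ln(600Cn)}\right\rceil .$$
A protocol *wins* if its output is longer than $(r+1)\ell$ and is legal for both functions.

**Lemma 1.** *Let $f_1,f_2$ be independent, and let the values of each be uniform in $[n]$ and $8Cn$-wise independent. Then every deterministic protocol wins with probability at most $1/4$.*

*Proof.* We introduce an observer who hears the messages and makes additional observations. Each observation concerns one of the two functions and is chosen on the basis of earlier observations. Hence the observer's knowledge always has the form $f_1\in X_1$, $f_2\in X_2$, and the functions remain independent given this knowledge. The observer also keeps, for each player $i$, a prefix-closed set $F_i\subseteq\mathcal H$ on which it knows $f_i$. Initially $F_i=\emptyset$.

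Call player $i$ *spread* if the following holds for every $h\in\mathcal H$, where $I$ denotes the set of prefixes of $h$ outside $F_i$:
$$\Pr\big[f_i|_I=\xi\ \big|\ f_i\in X_i\big]\le e^2n^{-|I|}\qquad\text{for all }\xi\in[n]^I.\tag{1}$$
Both players are spread initially, since $|I|\le n$. In turn $t$, with speaker $i$ and listener $i'$, the observer takes three steps.

1. It reads $f_i$ on $F_{i'}\setminus F_i$ and adds these sequences to $F_i$.
2. It hears message $t$.
3. While player $i$ is not spread, it picks $h$ and $\xi$ that violate (1) and asks whether $f_i|_I=\xi$. A positive answer is a *hit*, after which it adds $I$ to $F_i$.

Step 3 terminates, because each question shrinks $X_i$ or enlarges $F_i$. The observer gives up as soon as the total number of hits reaches $8C$. Every member of $F_1\cup F_2$ comes from a hit, so $|F_1\cup F_2|\le 8Cn$ at all times.

*The observer rarely gives up.* Consider the potential
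$$\Phi=\sum_{i=1}^2\big(-\ln\mu_i(X_i)-|F_i|\ln n\big),$$
where $\mu_i$ is the prior distribution of $f_i$. All functions in $X_i$ agree on $F_i$, so the independence assumption gives $\mu_i(X_i)\le n^{-|F_i|}$. Thus $\Phi\ge0$, and initially $\Phi=0$.

Observing a random variable raises $-\ln\mu_i(X_i)$, in expectation, by the entropy of that variable given the current knowledge. So Step 1 does not raise $\Phi$ in expectation, and all executions of Step 2 together raise it by at most $C\ln2$. A question in Step 3 that is a hit with probability $q>e^2n^{-|I|}$ changes $\Phi$ in expectation by
$$q\,(-\ln q-|I|\ln n)-(1-q)\ln(1-q)\ \le\ -2q+q=-q.$$
Summing over all steps, the expected number of hits is at most $C\ln 2$. By Markov's inequality, the observer gives up with probability less than $1/8$.

*Long advances are rarely legal.* Call $h=(x_1,\dots,x_m)$ *far* from a prefix-closed set $F$ if more than $\ell$ of its prefixes lie outside $F$. These include its $\ell+1$ longest prefixes. Legality for $f_i$ requires
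$$f_i(x_1,\dots,x_{m-j})\notin\{x_{m-j+1},\dots,x_m\}\qquad(j=1,\dots,\ell).$$
If player $i$ is spread and $h$ is far from $F_i$, then by (1) the conditional probability that $h$ is legal for $f_i$ is at most
$$e^2\prod_{j=1}^{\ell}\Big(1-\frac jn\Big)\le e^{2-\ell^2/(2n)}\le\frac{e^2}{600Cn}.\tag{2}$$

Let $F^{(t)}$ be the speaker's set at the end of turn $t$, and let $F^{(0)}=\emptyset$. By Step 1 these sets are nested. At the end of turn $t$ both players are spread, and the listener's set is $F^{(t-1)}$. At that moment, declare every member of $F^{(t)}$ that is far from $F^{(t-1)}$ a *candidate*. After turn $r$, also declare the output a candidate if it is far from $F^{(r)}$.

Each candidate is determined by the observer's knowledge when it is declared, so (2) applies to it. There are at most $8Cn+1\le 9Cn$ candidates in any run. Hence some candidate is legal for both functions with probability at most $9e^2/600<1/8$.

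Suppose that this does not happen and that the observer does not give up. Then any sequence in $F^{(t)}$ that is legal for both functions extends a member of $F^{(t-1)}$, or the empty sequence, by at most $\ell$ entries. By induction, its length is at most $t\ell$. For the same reason, an output that is legal for both has length at most $(r+1)\ell$, and the protocol does not win. ∎

A uniformly random function has an exponentially long description. To reach the term $W/M$, we need inputs that are only slightly longer than the transcript.

**Lemma 2.** *Fix a format, and let $w=C+8+\lceil\log(C+5)\rceil$. There are functions $f_{i,y}:\mathcal H\to[n]$, for $i\in\{1,2\}$ and $y\in\{0,1\}^w$, with the following property. If the players receive independent uniform keys $y_1,y_2$, and $f_i=f_{i,y_i}$, then every deterministic protocol of this format wins with probability at most $1/2$.*

*Proof.* There are too many protocols for a union bound, so we first reduce their number. A *strategy* of a player specifies each of its messages as a function of the earlier messages. A protocol assigns a strategy to each key. Let $v(f,z)=1$ if the output of transcript $z$ is longer than $(r+1)\ell$ and legal for $f$, and let $v(f,z)=0$ otherwise.

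Call $\beta:\{0,1\}^C\to[0,1]$ a *grid vector* if its values are multiples of $2^{-C-4}$. A player's *best response* to $\beta$ assigns to every function $f$ the lexicographically first strategy $\pi$ that maximizes
$$\sum_{z\text{ consistent with }\pi}v(f,z)\,\beta(z).$$
A protocol is *canonical* if each player uses its best response to some grid vector. Canonical protocols are defined on all pairs of functions, without reference to the $f_{i,y}$. Their number is at most
$$(2^{C+4}+1)^{2^{C+1}}<\exp\big(2^{C+1}(C+5)\big).$$

Fix any functions $f_{i,y}$ and any protocol. Let $\alpha_i(z)$ be the fraction of keys $y$ for which $z$ is consistent with player $i$'s strategy and $v(f_{i,y},z)=1$. The winning probability is $\sum_z\alpha_1(z)\alpha_2(z)$. Round $\alpha_2$ down to a grid vector $\beta$, and let player 1 switch to its best response to $\beta$. The new vector $\alpha_1'$ satisfies
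$$\sum_z\alpha_1'\alpha_2\ \ge\ \sum_z\alpha_1'\beta\ \ge\ \sum_z\alpha_1\beta\ \ge\ \sum_z\alpha_1\alpha_2-\frac1{16}.$$
Now round $\alpha_1'$ and do the same for player 2. The result is a canonical protocol whose winning probability is smaller than the original by at most $1/8$.

Finally, draw all the $f_{i,y}$ independently and uniformly, and fix a canonical protocol. By Lemma 1, the fraction of key pairs on which it wins has expectation at most $1/4$. Changing one of the $2^{w+1}$ functions changes this fraction by at most $2^{-w}$. McDiarmid's inequality [14] states that a function of independent variables with differences bounded by $c_j$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_j c_j^2)$. So the fraction exceeds $3/8$ with probability at most
$$\exp(-2^w/64)\le\exp\big(-2^{C+2}(C+5)\big).$$
By a union bound, some choice of the functions keeps every canonical protocol at or below $3/8$. For this choice, every protocol wins with probability at most $1/2$. ∎

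### 4.2 From the Game to Schedulers

**Theorem 1 (Latency Lower Bound).** *Let two of the $s\ge2$ shards be at distance $d$, and let $M\ge\log(2d)$. There is a contract, with transactions that access these two shards and have $\sigma=\lceil2\log(2d)\rceil$, for which every scheduler has latency*
$$\Omega\big(b+d+\min\{W/M,\ \Psi\}\big).$$
*The hidden constant is absolute.*

*Proof.* Let the two shards be $S_1$ and $S_2$. All transactions are generated at $S_1$ and access both.

The contract includes a transaction $T_0$ that always commits and changes nothing. Before round $d$, shard $S_2$ cannot tell whether $T_0$ was generated in round 0, so the latency is at least $d$. A burst of $\lfloor b\rfloor$ copies of $T_0$ forces latency at least $\lfloor b\rfloor-1$. Together these give $\Omega(b+d)$.

Let $c=10^{-6}$ and $L=\lfloor c\min\{W/M,\Psi\}\rfloor$. If $L<\max\{b,d\}$, we are done. Assume $L\ge\max\{b,d\}$. We show that no scheduler has latency at most $L$. From $b\le L\le c(d^2+d\sqrt b)$ we get $b\le d^2$, and then $L\le d^2$.

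*Workload.* Call round $t\ge1$ a *slot* if $\lfloor\rho t\rfloor>\lfloor\rho(t-1)\rfloor$. The adversary may generate $\lfloor b\rfloor$ transactions in round 0 and one in every slot. Let $n$ be the largest power of two that is at most $\lfloor b\rfloor+\lfloor\rho L\rfloor$. The adversary generates $T_1,\dots,T_n$ in this way, all by round $L$. We have
$$(b+\rho L)/6\le n\le 2L\le 2d^2.\tag{3}$$
Thus the indices $0,\dots,n$ fit in $\sigma$ bits. Also $(n+1)^n\le2^{4ML}$, so a sequence of distinct indices fits in $4ML$ bits.

*Format.* Divide rounds $0,\dots,2L$ into $\lfloor 2L/d\rfloor+1$ blocks of at most $d$ rounds. For each block, player 1 and then player 2 send $M$ bits per round of the block. A final message from player 1 names the output. With padding,
$$C=10ML,\qquad r+1\le 8L/d.$$
Take the functions $f_{i,y}$ from Lemma 2 for this format. The keys have $w\le3C=30ML$ bits.

*Contract.* For $i=1,2$, the account of $S_i$ holds a key $y_i$ and a sequence $h$, which is initially empty. This takes at most $34ML\le W$ bits. All other accounts are zero. For $x\in[n]$, the subtransaction of $T_x$ at $S_i$ is the following.

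- Condition: $x$ does not occur in $h$, and $x\ne f_{i,y_i}(h')$ for every prefix $h'$ of $h$.
- Action: append $x$ to $h$.

Consider a correct execution in which all delays are at most $L$. By the end of round $2L$, the chain of $S_1$ is a sequence $h$ that is legal for both functions. Each aborted transaction is the value of one of the two functions on a prefix of $h$. Hence at most $2|h|$ transactions abort, and $|h|\ge n/3$.

*Such a chain wins the game.* We have $600Cn\le12000Md^4\le(2Md)^{14}$, so $\ell\le6\sqrt{n\Lambda}$. Put $Q=d\sqrt{(b+\rho L)/\Lambda}$. Multiplying $L\le c\Psi$ by $L$ gives $L^2\le c(Q^2+LQ)$, and therefore $L\le2\sqrt c\,Q$. By (3), $Q\le d\sqrt{6n/\Lambda}$. Consequently
$$(r+1)\ell\le\frac{48L}{d}\sqrt{n\Lambda}\le96\sqrt{6c}\;n<\frac n3 .$$

*Simulation.* Suppose that a scheduler has latency at most $L$. By averaging, we can fix its coins so that, for at least $2/3$ of the key pairs, the execution is correct and all delays are at most $L$.

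The state of a shard $S\ne S_2$ in round $t$ is then determined by $y_1$ and by the strings that $S_2$ broadcast up to round $t-\mathrm{dist}(S_2,S)$. This follows by induction on $t$ from the triangle inequality. In particular, player 1 can compute the broadcasts of $S_1$ in a block from $y_1$ and the broadcasts of $S_2$ in earlier blocks. The same holds with the roles exchanged.

The players exchange these broadcasts block by block. Player 1 then announces the chain of $S_1$, or the empty sequence if the chain is not in $\mathcal H$. This protocol has the required format and wins with probability at least $2/3$, contradicting Lemma 2. ∎

Solving the bound for $\rho$ gives a limit on the injection rate.

**Corollary 1 (Injection Rate Limit).** *There is an absolute constant $c_1$ such that, in the setting of Theorem 1, a scheduler with latency $L<W/(c_1M)$ exists only if $\rho\le c_1L\Lambda/d^2$.*

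For $b=1$ and $k=2$, FDS has latency $O(d\log^2s)$ and rate $\Omega(1/(d\log^2s))$. When accounts are large, no scheduler with that latency exceeds rate $O(\Lambda\log^2s/d)$. Likewise, a constant rate with latency $O(d)$, which [2] obtains for two shards and constant $b$, requires $Md=\Omega(W)$ or $Md=2^{\Omega(d)}$.

**Corollary 2 (Explicit Contract).** *If $W\ge c_2Md^7$ for a suitable absolute constant $c_2$, then Theorem 1 holds for an explicit contract whose conditions and actions take time polynomial in $W$.*

*Proof.* Encode $\mathcal H$ injectively in the field with $2^u$ elements, where $u=n\lceil\log(n+1)\rceil$. Let a key be a polynomial of degree less than $8Cn$ over this field. Let $f_{i,y}(h)$ be given by the first $\log n$ bits of $y(h)$. For a uniform key, these values are uniform and $8Cn$-wise independent. An account needs $8Cnu+u=O(Md^7)$ bits. Now use Lemma 1 in place of Lemma 2. ∎

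One might hope to escape the bound by replicating all accounts once, before any transaction arrives. This fails when local transactions keep supplying new data.

**Corollary 3 (Public Initial States).** *In the setting of Theorem 1, let all initial values be public and let $b=1$. Allow a transaction that accesses only its home shard to carry $P$ additional bits, where $\rho P\ge84M$. Then for some contract every scheduler has latency $\Omega(d+\min\{W/M,\rho d^2/\Lambda\})$.*

*Proof.* Let $L=\lfloor c\min\{W/M,\rho d^2/\Lambda\}\rfloor$. As before, we may assume $L\ge d$. This implies $\rho d\ge1$, and so $\rho L\ge1$.

In each slot up to round $L$, generate at each of $S_1$ and $S_2$ an unconditional local transaction that writes a separate part of that shard's key. These transactions can write $P\lfloor\rho L\rfloor\ge42ML$ bits per shard, and they are committed by round $2L$. Let $n$ be the largest power of two that is at most $\rho L$, so $n\ge(1+\rho L)/4$. Generate $T_1,\dots,T_n$ in the slots of rounds $2L+1,\dots,3L$.

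In the serial run, every committed $T_x$ follows all the writes. No $T_x$ aborts before the first $T_x$ commits, since $h$ is empty until then. So by round $4L$ the committed $T_x$ form a sequence of length at least $n/3$ that is legal for both functions.

Simulate rounds $0,\dots,4L$, giving each player its key from the start. Now $C=14ML$, $w\le42ML$ and $r+1\le12L/d$. The earlier calculation gives $(r+1)\ell\le288\sqrt c\,n<n/3$, which again contradicts Lemma 2. ∎

## 5 Scheduler for Bounded Messages

We now show that Theorem 1 cannot be improved for a fixed number of shards. Hidden constants in this section depend only on $s$.

Join two shards if their distance is at most $d$. No transaction involves two components of this graph, so we schedule each component separately. We may therefore assume that all distances are less than $sd$. In a *step*, shards broadcast self-delimiting strings, and then all wait $sd$ rounds after the longest string has been sent. A step with strings of at most $x$ bits takes $x/M+O(d)$ rounds, and all shards know when it ends.

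Algorithm 1 runs in epochs of three phases. Let $\lambda=\lceil\Lambda\rceil$ and $\gamma=2^{-7s^2}$. We assume $M\ge2$, so $\lambda\ge2$. Since $2^\lambda\le4Md$, a table of $2^\lambda$ bits can be broadcast in $O(d)$ rounds.

> **Algorithm 1: Bounded Message Scheduler (BMS)**
>
> In each epoch:
>
> **Phase 1 (Knowledge sharing).** The home shards broadcast all transactions generated in the previous epoch. These form the *batch*.
>
> **Phase 2 (Deciding).** If $W/M\le\Psi$, every shard broadcasts its account, and all shards run the batch in the same order. Otherwise, cut the batch into pieces of $4^\lambda$ transactions, the last possibly smaller. For each piece in turn, repeat the *stage* below until the piece is decided.
>
> **Phase 3 (Committing).** Record the aborts. Append the committed transactions in the decided order, one per round, simultaneously at all their destinations.

The first option in Phase 2 is the state transfer of [2, 3]. In the second, each shard keeps a working copy of its account that reflects all decisions so far. A shard that is not a destination of a transaction treats the condition as true and the action as the identity.

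Consider a stage with $m$ undecided transactions in the current piece. Put
$$a=\lfloor\gamma\sqrt{m/\lambda}\rfloor,\qquad g=a\lambda .$$

**Small stage ($a=0$).** Take the first $\min\{m,\lambda\}$ transactions. Each shard broadcasts its vote on each of them under every combination of outcomes of the preceding ones. This takes fewer than $2^\lambda$ bits, and the tables determine all the outcomes.

**Large stage ($a\ge1$).** For a shard $S$ and a possibly empty sequence $h$ of undecided transactions of the piece, we use three terms. Prefixes may now be empty.

- $h$ is *valid* for $S$ if its entries are distinct and each condition at $S$ holds after the actions of the earlier entries.
- $h$ is *rich* for $S$ if it is valid and, after $h$, the conditions at $S$ of at least $g$ other undecided transactions of the piece fail.
- $h$ is *acceptable* for $S$ if it is valid or has a rich prefix.

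A *plan* consists of $\lambda$ groups $\omega_1,\dots,\omega_\lambda$, each a sequence of $a$ undecided transactions of the piece. Repetitions are allowed, so there are $m^g$ plans. For $J\subseteq[\lambda]$, let $h_{J,j}$ be the concatenation, in order, of the groups $\omega_i$ with $i\in J$ and $i<j$. Shard $S$ *objects* at $(J,j)$ if $h_{J,j}$ is acceptable for $S$ but $h_{J,j}\,\omega_j$ is not. This depends on $J$ only through $J\cap[j-1]$. A plan is *good* for $S$ if, for every $J$, shard $S$ objects at fewer than $\lambda/(2s)$ indices $j$.

The stage proceeds as follows.

1. The shards agree on a plan that is good for all of them (Lemmas 3 and 4).
2. Each shard broadcasts its table of objections, which has fewer than $2^\lambda$ bits. All shards build $J$ by scanning $j=1,\dots,\lambda$ and including $j$ if nobody objects. Let $h$ be the concatenation of the included groups.
3. Each shard for which $h$ has a rich prefix announces the length of the shortest one, together with $g$ transactions that fail after it.
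4. If there is no announcement, $h$ is committed. Otherwise the shortest announced prefix is committed, with ties broken by shard number, and its $g$ announced transactions are aborted.

### 5.1 Analysis for Algorithm 1

**Lemma 3.** *In a large stage, the fraction of plans that are not good for a given shard is at most $16^{-s\lambda}$.*

*Proof.* Let $h$ be acceptable and shorter than $g$. If $h$ has a rich prefix, then all its extensions are acceptable. Otherwise $h$ is valid and not rich. Appending a transaction then keeps it valid, unless that transaction occurs in $h$ or is one of the fewer than $g$ others that fail. In both cases, at most $2g$ of the $m$ choices destroy acceptability.

Choose the plan uniformly, and fix $J$. Given $\omega_1,\dots,\omega_{j-1}$, which determine all earlier objections, an objection at $(J,j)$ has probability at most
$$2ga/m\le2\gamma^2\le2^{-12s^2}.$$
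So the shard objects at every index of a given set of at least $\lambda/(2s)$ indices with probability at most $2^{-6s\lambda}$. There are at most $4^\lambda$ choices of $J$ and this set, and $4^\lambda\,2^{-6s\lambda}\le16^{-s\lambda}$. ∎

A random plan would therefore work with high probability. The next lemma finds a suitable plan deterministically, in a number of steps that does not depend on $m$.

**Lemma 4.** *Let $U\ge2$ and $\Delta=\lceil2\log U\rceil+2$. Suppose that each of $s$ shards knows a set $G_i\subseteq\mathbb Z_U$ that omits at most a fraction $\Delta^{-s}$ of $\mathbb Z_U$. Then the shards can deterministically find an element of $\bigcap_iG_i$ in $2s-1$ steps of $O(\log U)$ bits.*

*Proof.* There is a list of $U^2$ tuples in $\mathbb Z_U^\Delta$ such that, for every $B\subseteq\mathbb Z_U$ with $|B|\le U/2$, fewer than $U$ of the tuples have all their entries in $B$. Indeed, a random list fails with probability at most $2^U(U^2)^U2^{-\Delta U}<1$. Fix such a list publicly.

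We use induction on $s$. A single shard announces an element of its set. For $s>1$ and each $x\in\mathbb Z_U$, apply the property of the list to $B=\{u:x+u\notin G_s\}$. This excludes fewer than $U^2$ tuples in total. So some listed tuple $(u_1,\dots,u_\Delta)$ has the property that, for every $x$, at least one $x+u_j$ lies in $G_s$. Shard $s$ announces the position of this tuple in the list.

Each other shard replaces $G_i$ by $\{x:x+u_j\in G_i\text{ for all }j\}$, which omits at most a fraction $\Delta^{-(s-1)}$. By induction, these shards find and announce a common element $x$ of the new sets. Finally, shard $s$ announces an element $x+u_j\in G_s$. This element lies in every original set. ∎

**Lemma 5.** *The decisions of a stage agree with a serial run. A stage decides $x\ge\min\{m,\gamma\sqrt{m\lambda}/4\}$ transactions in $O(d+x\lambda/M)$ rounds.*

*Proof.* **Case 1 ($a=0$).** The tables give the outcomes of a serial run of $\min\{m,\lambda\}$ transactions, in $O(d)$ rounds. Here $\lambda>\gamma^2m$, so $\lambda>\gamma\sqrt{m\lambda}$.

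**Case 2 ($a\ge1$).** We have $\gamma\sqrt{m\lambda}/2\le g\le m\le4^\lambda$. Identify the plans with $\mathbb Z_U$, where $U=m^g$. Then $\log U\le2g\lambda\le8^\lambda$, so $\Delta\le16^\lambda$. By Lemma 3, the hypothesis of Lemma 4 holds, and the shards find a plan that is good for all of them.

An index $j$ is left out of the final set $J$ only if some shard objects at $(J,j)$. So fewer than $\lambda/2$ indices are left out, and $|h|\ge g/2$. The empty sequence is acceptable, and every included group preserves acceptability. Hence $h$ is acceptable for every shard.

If no prefix is announced, then $h$ is valid for every shard, and at least $g/2$ transactions commit. Otherwise, let $p$ be the shortest announced prefix. For each shard, $p$ is a prefix of a valid sequence, namely $h$ or that shard's own announced prefix. So $p$ is valid for all shards. The $g$ announced transactions fail after $p$, and aborts change no account. Thus running $p$ and then these transactions is a serial run with the stated outcomes.

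In both situations $x\ge g/2$. The stage has $2s+1$ steps, each of $O(g\lambda+2^\lambda)$ bits, which gives the time bound. ∎

**Theorem 2 (BMS Stability).** *For every $s$ there is a constant $K_s$ such that the following holds. If $\rho\le1/(4s)$ and $M\ge K_s(\sigma+\log(2d))$, then for every contract Algorithm 1 is correct, keeps the number of pending transactions bounded, and has latency*
$$O\big(b+d+\min\{W/M,\ \Psi\}\big).$$

*Proof.* Correctness is immediate under state transfer, and otherwise follows from Lemma 5.

Suppose first that $W/M>\Psi$, and consider a batch of $N$ transactions. By Lemma 5, a stage either finishes its piece or lowers $\sqrt m$ by at least $\gamma\sqrt\lambda/8$. So a piece of size $m$ takes
$$O\big(d+d\sqrt{m/\lambda}+m\lambda/M\big)$$
rounds. For a full piece this is $O(m\lambda/M)$, because $m=4^\lambda$ and $d\le2^\lambda/M$. Phases 1 and 2 therefore take $O(d+d\sqrt{N/\Lambda}+N(\sigma+\lambda)/M)$ rounds, and Phase 3 takes at most $N$.

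The ratio $(\sigma+\lambda)/M$ can be made arbitrarily small by increasing $K_s$. So for some $\kappa\ge1$ that depends only on $s$, the epoch has length at most
$$2N+\kappa d+\kappa d\sqrt{N/\Lambda}.\tag{4}$$

We claim that every epoch has length at most $\tau=4(2sb+\kappa d+\kappa^2s\Psi)$. The first batch is empty, so the claim holds for the first epoch. If it holds for one epoch, then the next batch has $N\le s(\rho\tau+b)$, and so $2N\le\tau/2+2sb$. Using $\sqrt{\tau A}\le\tau/4+A$ for $A\ge0$, we also get
$$\kappa d\sqrt{N/\Lambda}\le\frac\tau4+\frac{\kappa^2s\rho d^2}{\Lambda}+\kappa d\sqrt{\frac{sb}{\Lambda}}\le\frac\tau4+\kappa^2s\Psi .$$
Thus (4) is at most $\tau$, which proves the claim.

If $W/M\le\Psi$, an epoch has length at most $2N+\kappa d+W/M$. The same induction applies with $\tau=2(2sb+\kappa d+W/M)$.

In either case, a transaction is finished during the epoch that follows its generation. Its delay is at most $2\tau$, and at most $2s(\rho\tau+b)$ transactions are ever pending. ∎

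## 6 Discussion and Conclusions

Fix $s\ge2$, with two shards at distance $d$ and $\sigma\ge\lceil2\log(2d)\rceil$. Under the assumptions of Theorem 2, the optimal worst-case latency is
$$\Theta\left(b+d+\min\left\{\frac WM,\ \frac{\rho d^2}{\log(2Md)}+d\sqrt{\frac{b}{\log(2Md)}}\right\}\right).$$
For constant burstiness and large accounts, latency $O(d)$ is attainable exactly up to rates of order $\log(2Md)/d$. Above this threshold the latency grows in proportion to the rate. Longer messages help only logarithmically until it becomes faster to send whole accounts. The factor $1/d$ in [1] and the state transfer in [2] are thus two ends of one trade-off.

The lower bound uses conditions that depend on a large account in a complicated way. It does not restrict simple payments, for which the relevant state is a few balances. Our scheduler uses exponential local computation, and its constants are large.

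Two questions remain open. The first is the optimal dependence on $s$ and $k$ when the number of shards grows. The second is how much of the upper bound survives when a shard may evaluate only a few conditions per round.
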